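# Simultaneous transmissions of memoryless event-triggered sensors: the exact limit for small thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable linear loop closed by $q$ asynchronous transmission-lazy sensors, in the architecture of Forni, Galeani, Nešić and Zaccarian. Each sensor decides from the state $x$ and its own sampling error, and a timer separates its own transmissions. We ask how well the transmissions of *different* sensors can be separated under disturbances $|w|\le W|x|$. We allow all policies that keep the errors below a sufficiently small fraction of $|x|$ and stay silent below some smaller fraction. For standard initializations, we determine how many transmissions the best policy must allow, in the long run, within arbitrarily short intervals.

If the output matrix $C$ has rank $r$ and no zero row, this number is $1$ for $W<W_1$, it is $r$ for $W_1<W<W_2$, and it is $\min\{q,r+1\}$ for $W>W_2$. Here $W_1$ and $W_2$ are the smallest singular values of the closed-loop matrix and of its restriction to $\ker C$. The lower bounds are topological. The matching policies preserve global exponential stability and use functions of the state in place of a common clock.

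## 1 Introduction

Event-triggered control reduces the traffic in a feedback loop by sending a measurement only when the held one has become inaccurate [2]. With several sensors, one may update all measurements together [3] or let each sensor transmit on its own [1,4,5,6]. The latter designs guarantee a minimum time between transmissions of the same sensor or network. On a shared channel this is not enough, because packets from different sensors can still collide.

Forni, Galeani, Nešić and Zaccarian [1] proposed an architecture that seems well placed to avoid collisions. Their *transmission-lazy* sensors are autonomous, since none of them knows the error or the timer of another. However, they all see the state, so they might use it to take turns. The analysis in [1] allows all $q$ sensors to transmit at one instant and gives only an average dwell time for the channel.

We determine how far this number $q$ can be lowered by redesigning the flow and jump sets. Call the number of transmissions that keep occurring within arbitrarily short intervals the *burst number*. For lazy policies with small relative errors, defined in Section 3, and an output matrix of rank $r$ without zero rows, there are three regimes:

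- If the disturbance is too weak to hold the state at rest, the optimal burst number is $1$. After start-up, the whole channel has a dwell time.
- If the disturbance can hold the state at rest, but only where the output is nonzero, the optimal burst number is $r$.
- If it can also hold the state at rest where the output is zero, the optimal burst number is $\min\{q,r+1\}$.

Two critical disturbance levels separate the regimes and are not covered. For independent outputs, the optimum jumps directly from $1$ to $q$.

Mazo and Cao [4] pointed out that different sensors may transmit arbitrarily close together, and suggested an underlying periodic scheme for the controller updates. Access to a shared channel is usually handled by contention protocols or schedules [8,9,10], or by oscillators that react to each other's pulses [11]. The sensors considered here have no schedule and cannot hear each other. We know of no earlier lower bound on their bursts, and of no earlier policy in this architecture that eliminates them.

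Section 2 contains the notation and a topological lemma. Section 3 gives the model and the main result. Sections 4 and 5 prove the lower and upper bounds, and Section 6 contains examples.

## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|\cdot|_\infty$ for the maximum norm, and $\mathbb B$ for the closed unit ball. The *oscillation* of a continuous function on a compact interval is its maximum minus its minimum. For $s\ge0$, let $\mathrm{dz}(s):=\max\{0,s-1\}$. Solutions of hybrid systems are understood as in [12], and we omit the jump counter.

We use the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem [13] in the following form. Let $E_0,\dots,E_m$ be closed subsets of an $m$-simplex. Suppose that each point of the simplex lies in some $E_i$ for which its $i$th barycentric coordinate is positive. Then the sets $E_i$ have a common point.

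We need a common point that can be approached without touching any of the sets beforehand.

**Lemma 1.** *Let $D_1,\dots,D_m$ be closed subsets of $\mathbb R^m_{\ge0}$. Suppose that $u_i>0$ for all $u\in D_i$, and that $G:=\mathbb R^m_{\ge0}\setminus\bigcup_iD_i$ is bounded. Then there is $u^*\in\bigcap_iD_i$ such that every neighborhood of $u^*$ is reached from $0$ by a polygonal path in $G$. The path can be chosen in $\mathbb R^m_{>0}$, apart from its starting point.*

*Proof.* Choose $\Lambda$ with $\sum_iu_i<\Lambda$ on $G$. The simplex $\Sigma:=\{u\ge0:\sum_iu_i\le\Lambda\}$ has barycentric coordinates proportional to $\Lambda-\sum_iu_i,u_1,\dots,u_m$. Let $\Omega$ be the connected component of $G$ containing $0$. It is open relative to the orthant.

Each $D_i$ is nonempty, since it contains the distant points of the $i$th axis. The function
$$g_i(u):=\frac{u_i}{u_i+\operatorname{dist}(u,D_i)}\in[0,1]$$
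is continuous. It vanishes exactly when $u_i=0$, and equals $1$ exactly on $D_i$. Define the closed sets
$$E_0:=\overline\Omega,\qquad E_i:=\{u\in\Sigma\setminus\Omega:\ g_i(u)=\max_kg_k(u)\}.$$
A point of $\Omega$ lies in $E_0$ and has a positive zeroth coordinate. A point of $\Sigma\setminus\Omega$ is nonzero, so any maximizing index $i$ has $u_i>0$. The KKM theorem therefore gives a common point $u^*$.

Since $u^*\in\overline\Omega\setminus\Omega$, it is not in $G$. Hence some $g_i(u^*)$ equals $1$, and so all of them do.

Finally, $\Omega$ is polygonally connected, so $0$ can be joined within $\Omega$ to a point near $u^*$. Translate this path by a small positive multiple of $(1,\dots,1)$, and prepend the segment from $0$. ∎

## 3 The transmission-lazy closed loop on a shared channel

As in [1], the controller–plant cascade is $\dot x=Ax+B\nu+w$, $y=Cx$. Here $x\in\mathbb R^n$, and $\nu\in\mathbb R^q$ contains the last transmitted values of the outputs $y_i=C_ix$. The measurable disturbance $w$ may act on all states, as in [1, Section 7]. Set
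$$F:=A+BC,\qquad e:=\nu-y,\qquad r:=\operatorname{rank}C.$$

**Assumption 1.** *The matrix $F$ is Hurwitz, and no row of $C$ is zero.*

A *policy* consists of numbers $0<\Delta<\rho$ and closed sets $\mathcal C_i,\mathcal D_i$ with $\mathcal C_i\cup\mathcal D_i=\mathbb R^n\times\mathbb R$. Sensor $i$ has a timer $\tau_i\in[0,2\rho]$. The closed loop of [1, Section 5] flows according to
$$\dot x=Fx+Be+w,\qquad \dot e=-C\dot x,\qquad \dot\tau_i=1-\mathrm{dz}(\tau_i/\rho)\tag{1}$$
when every $i$ satisfies $(x,e_i)\in\mathcal C_i$ or $\tau_i\le\Delta$. Sensor $i$ may transmit when $(x,e_i)\in\mathcal D_i$ and $\tau_i\ge\Delta$. A transmission resets $e_i$ and $\tau_i$ to zero and changes nothing else.

**Definition 1.** A policy is *$\theta$-admissible* if there is $\theta_0>0$ such that, for all $i$ and all $x\ne0$:

**(P1)** (accuracy) $(x,e_i)\in\mathcal C_i$ implies $|e_i|\le\theta|x|$;

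**(P2)** (laziness) $(x,e_i)\in\mathcal D_i$ implies $|e_i|\ge\theta_0|x|$.

The sets are otherwise arbitrary, and $\theta_0$ may be arbitrarily small. In the notation of [1], its asynchronous policy is $\theta$-admissible with $\theta=\max_i\alpha_i\lambda_{\max}(Q)/(a+bp_i)$.

A *$W$-solution* is a solution defined for all $t\ge0$ such that $|w|\le W|x|$ almost everywhere, $x(0)\ne0$, and each sensor starts with $e_i=0$ or $\tau_i\ge\Delta$. This includes both standard initializations: fresh samples, or arbitrary errors with expired timers.

Some bound on $w$ relative to $x$ is needed. Otherwise a small state could be pushed to the origin arbitrarily fast, triggering every sensor with $\nu_i\ne0$ and an expired timer.

**Definition 2.** The *burst number* of a policy at level $W$ is the least integer $m\ge1$ with the following property. There is $\ell>0$ such that, along every $W$-solution, all sufficiently late time intervals of length $\ell$ contain at most $m$ transmissions. Its minimum over all $\theta$-admissible policies is denoted by $b^*(\theta,W)$.

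The timers guarantee a burst number of at most $q$. Define
$$W_1:=\min_{|x|=1}|Fx|,\qquad W_2:=\min_{|x|=1,\ Cx=0}|Fx|,$$
with $W_2:=\infty$ if $r=n$. Then $0<W_1\le W_2$.

**Theorem 1.** *Under Assumption 1, for each $W\ge0$ other than $W_1$ and $W_2$, there is $\bar\theta>0$ such that, for all $\theta\in(0,\bar\theta]$,*
$$b^*(\theta,W)=\begin{cases}1,&W<W_1,\\ r,&W_1<W<W_2,\\ \min\{q,r+1\},&W>W_2.\end{cases}$$
*The minimum is attained by a policy that makes the set $\{x=0,\ e=0\}$ globally exponentially stable when $w=0$.*

Theorem 1 follows from Theorems 2 and 3 below and the bound $b^*\le q$.

## 4 Unavoidable simultaneous transmissions

### 4.1 The lower bound

**Theorem 2.** *Under Assumption 1, let $W>W_1$. There is $\bar\theta>0$, depending only on $(A,B,C,W)$, with the following property. For every $\theta$-admissible policy with $\theta\le\bar\theta$ and every $\delta>0$, there exist a $W$-solution with $e(0)=0$ and $|w|\le\delta$, and time intervals $I_k$, such that:*

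- *$\min I_k\to\infty$ and the length of $I_k$ tends to zero;*
- *at least $r$ distinct sensors transmit in each $I_k$.*

*If $W>W_2$ and $q>r$, the same holds with $r+1$ in place of $r$.*

The dwell time $\Delta$ is unrestricted. The disturbance that forces $r$ transmissions is a constant load plus a ripple of relative size $O(\theta)$, and the state stays near a nonzero point.

**Remark 1** (Scope). The proof only needs the sets of a sensor to stay fixed between its own transmissions. It therefore also covers sensors that choose new sets at each transmission, from any information, with common constants in (P1) and (P2). It does not cover free-running clocks or dynamic triggering variables such as those in [6].

**Remark 2** (Comparison with selected literature). Borgers and Heemels [7] showed that arbitrarily small disturbances can destroy the minimum inter-event time of a relative-threshold trigger. A timer repairs that defect, whereas Theorem 2 holds with a timer in every sensor. Sperner-type arguments are a classical source of impossibility results in asynchronous computing [14]. Here we apply one to the states that a disturbance can reach without causing a transmission.

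### 4.2 Proof of Theorem 2

We first show that the disturbance can move the state along any path in a narrow cone. Lemma 1 then supplies a path along which several sensors stay silent until they all transmit. The solution consists of infinitely many rounds, separated by pauses of one time unit. Round $k$ produces a burst within time $\ell=1/k$.

**Constants.** Choose a unit vector $v$ with $|Fv|<W$. For the last assertion of the theorem, choose it in $\ker C$. Put $\beta:=(W-|Fv|)/3$ and
$$\mathcal N:=\{x:\ |Fx|<(W-2\beta)|x|\}.$$
This open cone contains $v+\eta\mathbb B$ for some $\eta\in(0,1/2]$.

For any $r$ independent rows of $C$, let $R$ be the pseudoinverse of the matrix they form. These rows map $Rz$ to $z$, and $\operatorname{im}R=\operatorname{im}C^T$. Choose $\kappa$ such that $|Rz|\le\kappa|z|_\infty$ for every choice of rows. Take $\bar\theta$ such that
$$\sqrt q\,|B|\bar\theta\le\beta,\qquad 8\kappa\bar\theta\le\eta.\tag{2}$$
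Given the policy, choose $\varepsilon\in(0,\min\{\beta,\theta\}]$ with $|C|(\exp(\varepsilon\Delta)-1)<\theta_0$. Start from $x=sv$, $e=0$, $\tau=0$, where the scale $s>0$ is arbitrary.

**Steering the state.** Let $x$ follow any Lipschitz path in $\mathcal N$, traversed at speed $|\dot x|=\varepsilon|x|$ outside the pauses. Let each sensor transmit as soon as $(x,e_i)\in\mathcal D_i$.

If $e_i(t_0)=0$, then until the next transmission of sensor $i$,
$$|e_i(t)|\le|C|\bigl(\exp(\varepsilon(t-t_0))-1\bigr)|x(t)|.$$
By (P2), that transmission comes more than $\Delta$ later, so the timer permits it. Between transmissions, $(x,e_i)\in\mathcal C_i$, and hence $|e_i|\le\theta|x|$.

Setting $w:=\dot x-Fx-Be$ therefore gives a solution, and $|w|\le W|x|$ by (2). It remains to choose the path.

**Forcing a burst.** Let $X:\mathbb R^m_{\ge0}\to\mathbb R^n\setminus\{0\}$ be locally Lipschitz, with $X(0)$ the current state. Using the currently held values, define the closed sets
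$$D_i:=\{u:\ (X(u),\ \nu_i-C_iX(u))\in\mathcal D_i\}.\tag{3}$$
Suppose that the sets of $m$ sensors satisfy the hypotheses of Lemma 1, and that $X(\overline G)\subset\mathcal N$.

Follow the image under $X$ of the path in Lemma 1, up to a point $u$ near $u^*$. None of these $m$ sensors transmits on the way. Then follow the image of the segment $[u,u^*]$. If $u$ is close enough to $u^*$, this last piece lies in $\mathcal N$ and takes less than time $\ell$. Each of the $m$ sensors transmits on it, at the latest at its endpoint, because $u^*\in D_i$.

**Bursts of $r$ sensors.** Number the sensors so that $C_1,\dots,C_r$ are independent. The state will stay in the ball $s(v+\eta\mathbb B)$, where (P1) gives $|e_i|\le\frac32\theta s$.

Begin the round by moving straight to $sv$. For $i=1,\dots,r$ in turn, move along the $i$th column of $R$ until $e_i=0$. This happens before $y_i$ has changed by $4\theta s$, since by then sensor $i$ must have transmitted. The other outputs among $y_1,\dots,y_r$ are unaffected. We reach a point $p$ with $|p-sv|\le4\kappa\theta s$ and $e_1=\dots=e_r=0$.

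Now take
$$X(u):=p+R\,\bigl(\min\{u_i,4\theta s\}\bigr)_{i=1}^r,$$
which lies in the same ball by (2). If $u_i=0$, the error in (3) is zero, so $u\notin D_i$ by (P2). If $u_i\ge4\theta s$, then $u\in D_i$ by (P1). Thus Lemma 1 applies and gives the burst. Since $|w|\le\frac32Ws$, a small $s$ proves the first assertion.

**Bursts of $r+1$ sensors.** Now $Cv=0$. We use states $x=\xi+\sigma v$ with $\xi\in\operatorname{im}C^T$ and $\sigma>0$. For these, $y=C\xi$ and $|x|\ge\sigma$. The state will stay in the convex cone $\mathcal T\subset\mathcal N$ defined by $|\xi|\le\eta\sigma$.

If $|C_ix|\le\theta|x|$ for $r$ independent rows, then $|\xi|\le\kappa\theta(|\xi|+\sigma)$, and so
$$|\xi|\le\eta\sigma/4.\tag{4}$$

Give the label $0$ to one sensor outside $1,\dots,r$, and write $C_0=\sum_{k=1}^rc_kC_k$. Reversing the sign convention of a sensor changes neither $F$ nor admissibility. After such changes and a renumbering, we may assume that $c\ge0$ and $c_1>0$. A round has three steps.

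*Step 1: clearing the held values.* Move straight to the ray $\xi=0$, where $y=0$, and move along it toward the origin. Each sensor with $\nu_i\ne0$ must have transmitted once $\theta\sigma<|\nu_i|$, and it sends zero. When $\nu=0$, move along the ray to $sv$.

*Step 2: making the held values inconsistent.* Define $D_0,\dots,D_r$ by (3) with $X(u):=Ru+sv$, $u\in\mathbb R^r_{\ge0}$. We apply Lemma 1 to the $r$ sets
$$D_0\cap D_1,\ D_2,\ \dots,\ D_r.$$
The positivity hypothesis follows from (P2). Both $\{C_1,C_2,\dots,C_r\}$ and $\{C_0,C_2,\dots,C_r\}$ are independent, so (4) holds on $G$. In particular, $G$ is bounded and $X(\overline G)\subset\mathcal T$.

Follow the resulting path to a point near $u^*$. If it avoids $D_0\cup D_1$, the final segment makes all $r+1$ sensors transmit within time $\ell$, and the round is complete.

Otherwise, stop at its first point in $D_0\cup D_1$. Exactly one of the sensors $0$ and $1$ transmits there; call it *active*. It sends a positive value, since $y_0$ and $y_1$ are positive along the path after its starting point.

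Retrace the path, stopping before its starting point but so close to it that $|y|<\theta_0s$. The other $r$ sensors hold the same values and revisit the same states, so they stay silent. Next keep $\xi$ fixed and increase $\sigma$ to
$$S:=s(1+|C|/\theta_0).$$
They stay silent by (P2). The active sensor may transmit during these motions, but all the values it sends lie in $(0,|C|s]$.

Finally, shrink $\xi$ linearly to zero. The errors of all $r+1$ sensors are below $\theta_0S$, so none of them transmits. Exchanging the labels $0$ and $1$ if necessary, we have reached
$$x=Sv,\qquad \nu_1=\dots=\nu_r=0,\qquad 0<\nu_0<\theta_0S.$$
Redefine $R$ and $c$ for these labels, choosing the signs of sensors $1,\dots,r$ so that $c\ge0$.

*Step 3: the burst.* For $u=(u_0,\bar u)\in\mathbb R_{\ge0}\times\mathbb R^r_{\ge0}$, put
$$\lambda:=u_0+c^T\bar u,\qquad X(u):=\frac{\nu_0R\bar u+Sv}{\max\{1,\lambda\}}.$$
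The errors in (3) are
$$e_k=-\frac{\nu_0u_k}{\max\{1,\lambda\}}\quad(1\le k\le r),\qquad e_0=\nu_0\Bigl(1-\frac{\lambda-u_0}{\max\{1,\lambda\}}\Bigr).$$
If $u_k=0$ with $k\ge1$, then $e_k=0$. If $u_0=0$, then either $\lambda\ge1$ and $e_0=0$, or $\lambda<1$ and $|e_0|\le\nu_0<\theta_0|X(u)|$. By (P2), $u_i>0$ on $D_i$ for $i=0,\dots,r$.

On $G$, inequality (4) gives $\nu_0|R\bar u|\le\eta S/4$. Hence $\bar u$ is bounded and $|X(u)|\le2S/\max\{1,\lambda\}$. Also, (P1) for sensor $0$ gives $\nu_0\le(|C|+\theta)|X(u)|$, which bounds $\lambda$ and therefore $u_0$. Thus $G$ is bounded and $X(\overline G)\subset\mathcal T$, and Lemma 1 gives a burst of $r+1$ sensors.

Each round ends in $\mathcal T$, so the next one can begin. Throughout, $|x|\le2S$ and $|w|\le2WS$. This is at most $\delta$ for small $s$. ∎

## 5 Optimal policies: the state as a clock

### 5.1 The clock-based transmission policy

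The policy uses continuous functions $\psi_1,\dots,\psi_m:\mathbb R^n\setminus\{0\}\to\mathbb R$, shared by all sensors. Sensor $i$ lowers its threshold when one of them is close to $i/q$ modulo $1$. For $0<\theta_0<\theta$, define
$$d_i(x):=\min_k\operatorname{dist}\bigl(\psi_k(x),\ i/q+\mathbb Z\bigr),$$
$$\vartheta_i(x):=\theta_0+(\theta-\theta_0)\min\{1,\,4q\,d_i(x)\},$$
and
$$\mathcal C_i:=\{|e_i|\le\vartheta_i(x)|x|\},\qquad \mathcal D_i:=\{|e_i|\ge\vartheta_i(x)|x|\},\tag{5}$$
where $\vartheta_i(x)|x|:=0$ at $x=0$. These sets are closed, and the policy is $\theta$-admissible. We choose the functions $\psi_k$ so that each sensor gets a turn before its error can reach $\theta|x|$.

**Theorem 3.** *Under Assumption 1, let $W\ge0$. Put $m:=1$ if $W<W_1$, $m:=r$ if $W_1\le W<W_2$, and $m:=r+1$ otherwise. For every sufficiently small $\theta>0$, there are a policy of the form (5) and $\ell>0$ such that:*

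1. *Along every $W$-solution, each time interval of length $\ell$ contains at most $m$ transmissions, not counting the first transmission of each sensor.*
2. *For some $k_0,\gamma_0>0$, every solution, from any initial state and with any bounded $w$, satisfies*
$$|(x,e)(t)|\le k_0\exp(-\gamma_0t)\,|(x,e)(0)|+k_0\|w\|_\infty.\tag{6}$$

*In the first and third cases, $\theta_0$ may be any number in $(0,\theta)$.*

At most $q(1+t/\Delta)$ jumps occur up to time $t$. Hence (6) with $w=0$ gives global exponential stability in the hybrid sense of [1]. By the last sentence of the theorem, an arbitrarily small modulation of a constant relative threshold removes all recurrent collisions when $W<W_1$. We do not optimize $\ell$, which may be very small.

**Remark 3** (Comparison with selected literature). For small $W$ and $\theta$, one can use $\psi_1=K\log(x^TPx)$, with $F^TP+PF=-I$ and $K$ large. Each sensor then needs only two shared scalars, as in [1], where run-time changes of the threshold weights are already allowed. Sampling at successive levels of a Lyapunov function was proposed in [15]; here different sensors receive interlaced levels.

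For larger $W<W_1$, the disturbed state may move along closed curves, so no function of it is strictly monotone. We then use a Weierstrass-type sum, whose level sets play the role of the disjoint local cross sections of a flow in [16]. Bounding overlaps by shifted grids is an idea from the work of Kolmogorov and Ostrand on superpositions [17].

### 5.2 Proof of Theorem 3

We reduce assertion 1 to a condition on the functions $\psi_k$, construct them in each of the three cases, and then prove (6).

**Motions and clocks.** Fix $W'>W$, with $W'<W_1$ in the first case and $W'<W_2$ in the second. Take $\theta$ so small that $\sqrt q\,|B|\theta\le W'-W$.

A *motion* is an absolutely continuous path in $\mathbb R^n\setminus\{0\}$ with $|\dot x-Fx|\le W'|x|$ almost everywhere. With $L:=|F|+W'$, every motion satisfies
$$|x(t_0)-x(t_1)|\le\bigl(\exp(L|t_1-t_0|)-1\bigr)|x(t_1)|.\tag{7}$$

A *clock with constant $M$* is a continuous function $\psi$ on $\mathbb R^n\setminus\{0\}$ such that $\psi(x(t))$ is $M$-Lipschitz along every motion. We seek $m$ clocks with the following property.

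**(C)** If each clock has oscillation at most $1$ along a motion on $[t_0,t_1]$, then
$$\theta_0|x(t_0)|+|y(t_1)-y(t_0)|<\theta|x(t_1)|.$$

**Lemma 2.** *Suppose that $m$ clocks with constant $M>0$ satisfy (C), and that*
$$|C|(\exp(L\Delta)-1)<\theta_0.\tag{8}$$
*Then assertion 1 holds for every $\ell<\min\{\Delta,1/(2qM)\}$.*

*Proof.* We first show that the state of a $W$-solution is a motion. Suppose that it is one on $[0,T]$, which is trivial for $T=0$. Consider the flow that follows all jumps at time $T$.

A sensor with $\tau_i\ge\Delta$ must lie in $\mathcal C_i$ during this flow. A sensor with $\tau_i<\Delta$ had zero error at some time in $[0,T]$ less than $\Delta$ ago. By (7) and (8), it has $|e_i|<\theta_0|x|$ at time $T$ and shortly afterwards. Thus all errors are at most $\theta|x|$ shortly after $T$, and the motion extends beyond $T$. A motion cannot approach zero in finite time, so it extends for all time.

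Next, let $t'<t_1$ be consecutive transmission times of sensor $i$. We claim that
$$d_i(x(t_1))<\frac1{4q}.\tag{9}$$
Suppose not. Then $|e_i|\ge\theta|x|$ just before the transmission at $t_1$. Let $t_0<t_1$ be the last time in $[t',t_1]$ at which $d_i=0$, or let $t_0:=t'$ if there is none.

We have $|e_i(t_0)|\le\theta_0|x(t_0)|$. If $t_0\le t'+\Delta$, this follows from (7) and (8). Otherwise it follows from the flow condition, since $\vartheta_i(x(t_0))=\theta_0$.

No clock meets $i/q+\mathbb Z$ on $(t_0,t_1]$, so all oscillations on $[t_0,t_1]$ are at most $1$. Condition (C) now gives $|e_i|<\theta|x|$ just before the transmission at $t_1$. This contradiction proves (9).

Assign each transmission of sensor $i$, except its first, to a clock that witnesses (9). If transmissions of two different sensors are assigned to the same clock, its values at those times differ by at least $1/(2q)$. The times therefore differ by at least $1/(2qM)$. Two transmissions of the same sensor are at least $\Delta$ apart. Hence an interval of length $\ell$ contains at most one assigned transmission per clock. ∎

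**A clock that cannot stop.** The next lemma applies wherever the disturbance cannot cancel the velocity $Fx$.

**Lemma 3.** *Let $\mathcal K$ be a closed cone with $|Fx|>W'|x|$ on $\mathcal K\setminus\{0\}$. There is an integer $N$ with the following property. For every clock $\psi^0$ and every $h>0$, there is a clock $\psi$ with $|\psi-\psi^0|\le N$ whose oscillation exceeds $1$ along every motion of duration $h$ starting in $\mathcal K$.*

*Proof.* The case $\mathcal K=\{0\}$ is trivial. For each unit vector $\xi\in\mathcal K$, a small perturbation of $F\xi/|F\xi|$ gives a unit vector $a$ with $a^TF\xi>W'$ and $a^T\xi\ne0$. For some $\gamma>0$, on an open cone around $\xi$,
$$a^TFx\ge(W'+\gamma)|x|,\qquad |a^Tx|\ge\gamma|x|.$$
Along a motion in this cone, $a^T\dot x\ge\gamma|x|$ and $a^Tx$ has constant sign. Thus $\phi:=\log|a^Tx|$ is monotone, with $|\dot\phi|\ge\gamma$.

By compactness, there are finitely many such cones $O_1,\dots,O_N$, with functions $\phi_j$ and a common $\gamma$, together with smooth cutoff functions $\chi_j:\mathbb R^n\setminus\{0\}\to[0,1]$ such that:

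- $\chi_j$ is constant along rays and supported in $O_j$;
- the interiors of the sets $\{\chi_j=1\}$ cover $\mathcal K\setminus\{0\}$.

These choices do not depend on $\psi^0$ or $h$. By (7), we may decrease $h$ so that every motion of duration $h$ starting in $\mathcal K$ stays in one of the sets $\{\chi_j=1\}$.

Define $\psi^1,\dots,\psi^N$ recursively. If $\psi^{j-1}$ has constant $M_{j-1}$, choose $h_j\in(0,h/N]$ with $M_{j-1}h_j\le1/(4N)$, and set
$$f_j:=\chi_j\sin\Bigl(\frac{2\pi\phi_j}{\gamma h_j}\Bigr),\qquad \psi^j:=\psi^{j-1}+f_j,$$
with $f_j:=0$ outside $O_j$. Since $|x||\nabla f_j(x)|$ is bounded, $\psi^j$ is a clock. Put $\psi:=\psi^N$, so that $|\psi-\psi^0|\le N$.

Along any motion of duration $h_j$, the function $f_j$ has a zero. Indeed, either $\chi_j$ vanishes somewhere, or the motion stays in $O_j$ and the argument of the sine changes by at least $2\pi$. If $\chi_j=1$ throughout, then $f_j$ also takes both values $\pm1$.

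Consider a motion on $[0,h]$ along which $\chi_j=1$. Choose times $t_j^\pm\in[0,h_j]$ at which $f_j=\pm1$. Then
$$\psi^j(x(t_j^+))-\psi^j(x(t_j^-))\ge2-\frac1{4N}.$$
For $k=j+1,\dots,N$, choose zeros $t_k^\pm\in[t_{k-1}^\pm,t_{k-1}^\pm+h_k]$ of $f_k$. All these times lie in $[0,h]$, and
$$\bigl|\psi^k(x(t_k^\pm))-\psi^{k-1}(x(t_{k-1}^\pm))\bigr|\le M_{k-1}h_k\le\frac1{4N}.$$
The oscillation of $\psi$ is therefore at least $2-(2N-1)/(4N)>1$. ∎

**One clock for $W<W_1$.** Given $\theta_0<\theta$, choose $h>0$ with
$$\theta_0\exp(Lh)+|C|(\exp(Lh)-1)<\theta.$$
Apply Lemma 3 with $\mathcal K=\mathbb R^n$ and $\psi^0=0$. A motion along which $\psi$ has oscillation at most $1$ lasts less than $h$. Hence (7) gives (C).

**$r+1$ clocks for any $W$.** Let $z=(z_1,\dots,z_r)$ consist of $r$ independent outputs. Then $|z|\le|C||x|$, and $y$ is a linear function of $z$. For a large $K$, use the clocks
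$$K\log|x|,\qquad Kz_1/|x|,\ \dots,\ Kz_r/|x|.$$
If their oscillations are at most $1$, then $|x(t_0)|/|x(t_1)|=1+O(1/K)$, and the bounded vector $z/|x|$ changes by $O(1/K)$. Hence $|y(t_1)-y(t_0)|\le O(1/K)|x(t_1)|$, uniformly over motions. For any $\theta_0<\theta$, condition (C) holds when $K$ is large.

**$r$ clocks for $W<W_2$.** By compactness, there is $\mu\in(0,|C|]$ such that Lemma 3 applies to $\mathcal K:=\{|z|\le\mu|x|\}$. Let $N$ be the resulting integer, and define the norm $Z(x):=\max\{|z|,\mu|x|\}$.

Take $\psi_k:=Kz_k/Z$ for $k<r$. Obtain $\psi_r$ from Lemma 3 with $\psi^0=K\log Z$ and $h=1/K$. Below, $o(1)$ denotes quantities that tend to zero as $K\to\infty$, uniformly over motions.

Suppose that all oscillations on $[t_0,t_1]$ are at most $1$, and put $t':=\max\{t_0,t_1-h\}$. By (7),
$$|x(t')-x(t_1)|\le o(1)|x(t_1)|.$$

If $t'>t_0$, Lemma 3 shows that the motion avoids $\mathcal K$ on $[t_0,t']$. There $Z=|z|$, so $\log|z|$ has oscillation at most $(2N+1)/K$.

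On the same interval, the first $r-1$ coordinates of the unit vector $\zeta:=z/|z|$ have oscillation at most $1/K$. Hence $\zeta_r^2$ has oscillation at most $2r/K$. Being continuous, $\zeta_r$ either vanishes somewhere or keeps its sign. In both cases its oscillation is at most $2\sqrt{2r/K}$. It follows that
$$|z(t_0)-z(t')|\le o(1)|z(t')|,\qquad |x(t_0)|\le|z(t_0)|/\mu.$$

Whether or not $t'>t_0$, we conclude that
$$|y(t_1)-y(t_0)|\le o(1)|x(t_1)|,\qquad |x(t_0)|\le(1+o(1))\frac{|C|}{\mu}|x(t_1)|.$$
Condition (C) holds with $\theta_0:=\mu\theta/(2|C|)$ and $K$ large.

**Stability.** We use a timer-weighted Lyapunov function, as in [1]. Let $F^TP+PF=-I$ and
$$U:=x^TPx+\sum_i\max\{0,1-\tau_i/\Delta\}\,e_i^2.$$
Jumps leave $U$ unchanged. Let $\hat e$ consist of the errors whose timers satisfy $\tau_i<\Delta$. For almost all times, $|e|\le|\hat e|+\sqrt q\,\theta|x|$. For $\theta\le1$, differentiating along (1) gives
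$$\dot U\le-(1-c_0\theta)|x|^2-(\Delta^{-1}-c_0)|\hat e|^2+c_0|x||\hat e|+c_0(|x|+|\hat e|)|w|,$$
where $c_0$ depends only on $(A,B,C)$. For small $\theta$ and $\Delta$, Young's inequality yields
$$\dot U\le-\tfrac12(|x|^2+|\hat e|^2)+c_0'|w|^2\le-2\gamma_0U+c_0'|w|^2$$
with positive constants $c_0',\gamma_0$. This proves (6) for $x$.

At any time $t$, either $|e_i|\le\theta|x|$, or $\nu_i$ was sampled during $[t-\Delta,t]$, or $t\le\Delta$ and $\nu_i$ has its initial value. In each case the bound for $e_i$ follows from the bound for $x$.

To finish, choose $\theta$ small, then $\theta_0$ and the clocks, and finally $\Delta$ small enough for both (8) and the stability estimate. Any $\rho>\Delta$ will do. ∎

**Remark 4.** The proof of Lemma 2 also applies to the function $\psi_1=Kt$ of a common time, and then gives burst number $1$ for every $W$. Theorem 1 thus measures exactly how far a shared state can replace a shared clock in this class of policies.

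## 6 Examples

### 6.1 A scalar plant with many sensors

Let $n=1$, under Assumption 1. For $x\ne0$, the asynchronous policy of [1] has thresholds $|e_i|=\theta_i|x|$ with $\theta_i>0$. Its design conditions imply $\sum_i|B_i|\theta_i<|F|$.

Take $w=0$, $x(0)=1$ and $e(0)=0$. While the thresholds are respected, $-\log x$ increases at a rate between two positive constants. Sensor $i$ transmits whenever $-\log x$ reaches a multiple of
$$L_i:=\log(1+\theta_i/|C_i|),$$
and for small $\Delta$ the timers never intervene.

By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large numbers arbitrarily close to a multiple of every $L_i$. So for any weights and all sufficiently small $\Delta$, the policy of [1] has burst number $q$, even without disturbances. Here $r=1$ and $W_2=\infty$, so Theorem 3 achieves burst number $1$ for every $W$.

### 6.2 Independent and redundant outputs

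The two-sensor example in [1, Section 8.2] has $C=I$ and
$$F=\begin{bmatrix}-1.1961&0.2455\\-0.7545&-1.7146\end{bmatrix},\qquad W_1\approx1.176.$$
For $W<W_1$, the two sensors can share a channel without recurrent collisions. For $W>W_1$, no $\theta$-admissible policy with sufficiently small $\theta$ can separate them.

To see all three regimes, take $q\ge3$, any $B$, and $A:=F-BC$, where
$$F=-\operatorname{diag}(1,1,2),\qquad C_i=\bigl(\cos(\pi i/q),\ \sin(\pi i/q),\ 0\bigr).$$
Then $r=2$, $W_1=1$ and $W_2=2$. For small $\theta$, the optimal burst number is $1$ for $W<1$, it is $2$ for $1<W<2$, and it is $3$ for $W>2$, regardless of $q$.

## 7 Conclusions

We determined the optimal burst number of memoryless transmission-lazy sensors with small relative thresholds, at all but two disturbance levels. State-dependent thresholds give the channel a dwell time as long as the disturbance cannot stop the state. Beyond that level, a topological obstruction forces bursts whose size is set by the rank of the output matrix.

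The two critical levels and the largest achievable separation $\ell$ remain open. So do the corresponding questions for dynamic triggering variables and for the observer-based scheme of [1].
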